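# SMoLV: The Landscape of Non-Convex Clustered Federated Learning under Soft Matching of Loss Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss-based algorithms for Clustered Federated Learning (CFL) alternate between assigning clients to models and training the models, and they can get stuck with unrelated clusters sharing one model. We study the objective obtained when clients are assigned to $N$ models of equal capacity by an entropy-regularized matching of their loss vectors. The loss may be any smooth non-convex function satisfying tail and moment bounds on a ball of parameters. There are $K$ unknown clusters, each with polynomially many clients, and each client holds $n$ samples.

At a suitable temperature, the following holds with high probability at **every** approximate second-order stationary point in the ball. All but fewer than $2K$ models have mean squared population gradient $\tilde O(K/\sqrt n)$ over the clusters they serve. No separation is assumed, and the dimension does not enter this bound. For equal clusters and $N=K$, no model is exceptional.

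Suppose further that no parameter is $\Delta$-stationary for two clusters, and that each cluster holds at least a fraction $w$ of the clients. Then $\tilde O(w^{-2}\Delta^{-4})$ samples per client and $8K/w$ models ($K$ for equal clusters) suffice for the loss vectors at any such point, evaluated on fresh samples, to recover the partition exactly. For bounded losses that satisfy the assumptions everywhere, perturbed gradient descent finds such a point from any initialization in polynomially many rounds. The rate $K/\sqrt n$ is optimal for this objective up to logarithms, whatever the temperature and the number of models.

## 1 Introduction

Federated learning trains models on data that stay with the clients (McMahan et al., 2017). In CFL the clients fall into $K$ hidden groups with different data distributions, and the server must find both the groups and a model for each.

The simplest methods use the model as a black box. In IFCA (Ghosh et al., 2020; see also Mansour et al., 2020), each client joins the model with the smallest loss on its data. Its guarantee needs a warm start, and for good reason: its objective has bad local minima even with infinitely many samples per client (Appendix A.3).

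CLoVE (Bhatia et al., 2025) changes the assignment step. It collects each client's vector of losses on all models, clusters these vectors, and matches the resulting groups to the models. In experiments it recovers clusters with a few randomly initialized neural networks. Its analysis covers mixed linear regression, and starts from $d$ random models, where $d$ is the number of parameters.

This leaves the central question open. *Do loss vectors and matching remove the need for a warm start for general models, when each client has far fewer samples than the model has parameters?* The initial embedding cannot provide the answer. In that regression model, the losses of two clusters on a random unit-norm model differ by about $d^{-1/2}$, while the sampling noise is about $n^{-1/2}$. Training itself has to create the separation.

We show that it does, for a smooth form of matching that we call SMoLV (Soft Matching of Loss Vectors). When capacities are enforced, the clusters and the models form a weighted bipartite network. Moving clients around a cycle of this network changes no model's load. If the clusters on the cycle pull a model in sufficiently different directions, the move creates negative curvature. The main work is to show that the network always has enough cycles of low electrical resistance.

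Our **contributions** are as follows. All the upper bounds use the smoothness, noise and size assumptions of Section 4.

- **A landscape theorem for general losses.** At every approximate second-order stationary point, all but fewer than $2K$ models are nearly stationary, in mean square, for the individual clusters they serve. The number and sizes of the clusters may be unknown. For equal clusters and exactly $K$ models, this holds for every model (Theorem 4.1).
- **Stationary points are separating embeddings.** If no parameter is nearly stationary for two clusters, and there are enough models and samples, then every cluster has its own model and the loss vectors reveal the partition (Theorem 4.2).
- **Convergence from any initialization**, for bounded losses that satisfy the assumptions on all of $\mathbb R^d$ (Theorem 4.3).
- **A matching lower bound.** With fewer than about $K^2/\Delta^4$ samples per client, bad local minima can occur at every temperature and for every number of models (Theorem 5.1).

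SMoLV matches individual clients, and does so softly. We make no claim about CLoVE's published combination of k-means and hard matching.

## 2 Related Work

Several CFL methods avoid a warm start by clustering other statistics. Vardhan et al. (2024) cluster locally trained models, which requires local training to be accurate. Werner et al. (2023) cluster stochastic gradients and cover non-convex losses, with noise measured by the full gradient norm. For linear regression, moment methods work with small batches (Kong et al., 2020; Jain et al., 2023; Diakonikolas et al., 2025), and in that special case need fewer samples per client than we do. Sinha and Chatterjee (2026) describe how greedy assignment collapses in a two-group linear model. These results concern particular procedures. Ours concern all local minima of one objective.

The Gaussian mixture likelihood has bad local optima at arbitrarily large separation (Jin et al., 2016). Chen et al. (2024) use second-order conditions to describe their structure. The idea that a soft cluster becomes unstable once its covariance exceeds the temperature goes back to deterministic annealing (Rose et al., 1990).

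Capacity constraints are also old (Rose et al., 1993; Bradley et al., 2000), and are used to route inputs in mixtures of experts (Lewis et al., 2021). The closest work is Sinkhorn EM (Mena et al., 2020), whose objective is ours when the loss is a negative log-likelihood and the weights are known. Mena (2026) shows that for Gaussian mixtures it avoids families of spurious configurations that trap the likelihood. Luo and Mixon (2025) study the unregularized version in the stochastic ball model. The objective and its Hessian formula are therefore not new. To our knowledge, a description of its local minima for general losses, any number of clusters and unknown sizes is new.

Our counting argument adapts Foster's (1949) identity for effective resistances, in the leverage-score form used by Spielman and Srivastava (2011).

## 3 Matching-driven Federated Clustering

There are $M$ clients in $K\ge2$ clusters, with $m_k$ clients in cluster $k$. Each client of cluster $k$ holds $n$ samples from a distribution $D_k$, and all samples are independent. For a loss $\ell(\theta;z)$ with $\theta\in\mathbb R^d$, let $f_i$ be the empirical loss of client $i$ and let $L_k(\theta)=\mathbb E_{z\sim D_k}\ell(\theta;z)$.

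The server keeps $N\ge K$ models $\boldsymbol\theta=(\theta_1,\dots,\theta_N)$. The loss vector of client $i$ is $(f_i(\theta_j))_{j\le N}$. A *soft matching* is a nonnegative matrix $\psi$ with $\sum_j\psi_{ij}=1$ for each client and $\sum_i\psi_{ij}=M/N$ for each model. At temperature $\tau>0$, the objective is

$$
F(\boldsymbol\theta)=\min_{\psi}\ \frac NM\sum_{i,j}\psi_{ij}\big(f_i(\theta_j)+\tau\log\psi_{ij}\big). \tag{1}
$$

From now on $\psi$ denotes the minimizer.

**Algorithm 1 (SMoLV).** Start from any $N$ models. In each round:

1. The server broadcasts the models, and each client returns its loss vector.
2. The server solves (1) and sends each client its row of $\psi$.
3. Each client returns $\psi_{ij}\nabla f_i(\theta_j)$ for every $j$.
4. The server takes a gradient step, using $\nabla_jF=\frac NM\sum_i\psi_{ij}\nabla f_i(\theta_j)$. It adds small random perturbations, and stops, as in the perturbed gradient descent of Jin et al. (2017).

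The algorithm uses neither the cluster labels nor the cluster sizes. For the analysis, define

$$
c_k=\frac{Nm_k}{M},\qquad P_{jk}=\frac NM\sum_{i\in\text{cluster }k}\psi_{ij},\qquad g_{jk}=\nabla L_k(\theta_j).
$$

Thus $P_{jk}$ is the share of model $j$'s load that comes from cluster $k$. The entries of $P$ are positive, its rows sum to $1$, and its columns sum to $c_k$.

We call $\boldsymbol\theta$ **$\tau$-stationary** if $\|\nabla F(\boldsymbol\theta)\|\le\tau$ and $\nabla^2F(\boldsymbol\theta)\succeq-\tau I$. Every local minimum is $\tau$-stationary.

## 4 Theoretical analysis of SMoLV's landscape

All proofs are in Appendix A. The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants. Let $\Theta$ be the ball of radius $R\ge1$ about the origin, and let $\ell(\cdot;z)$ be $C^3$.

**Assumptions.**

**(A1) Noise.** For every $k$, every $\theta\in\Theta$ and every unit vector $u$, with $z\sim D_k$,

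$$
\mathbb E\,e^{|\ell(\theta;z)-L_k(\theta)|}\le2,\qquad \mathbb E\langle u,\nabla\ell(\theta;z)\rangle^2\le1,\qquad \mathbb E\big(u^\top\nabla^2\ell(\theta;z)u\big)^2\le1 .
$$

**(A2) Envelope.** Let $b(z)$ be the supremum over $\Theta$ of the operator norms of the first three derivatives of $\ell(\cdot;z)$. For some $B\ge1$, $\mathbb E\,e^{b(z)/B}\le2$ in every cluster.

**(A3) Sizes.** Fix $\tau\in(0,1]$ and $\delta\in(0,\frac12)$, and put $B'=B\log(4Mn/\delta)$. We require

$$
n\ge\frac{C}{\tau^2}\log\frac N\tau,\qquad \min_k m_k\ge C\,B'^4\Big(\frac N\tau\Big)^{10}d\,\log\frac{RB'N}{\tau\delta}.
$$

The constants in (A1) are a normalization, obtained by rescaling the loss. Its derivative bounds concern one direction at a time, so a single gradient may have norm $\sqrt d$. The parameter $B$ may grow with $d$, but it does not affect the required $n$. For example, the regression model of Bhatia et al. (2025) satisfies (A1) and (A2) with $R=2$ and $B=O(d)$, after rescaling by a constant.

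Our main result is the following.

**Theorem 4.1 (Landscape).** *Assume (A1)–(A3). With probability at least $1-\delta$, the following hold simultaneously at all $\tau$-stationary points $\boldsymbol\theta\in\Theta^N$.*

*(a) All but fewer than $2K$ models $j$ satisfy*

$$
\sum_kP_{jk}\,g_{jk}g_{jk}^\top\preceq64\tau I,\qquad\text{and hence}\qquad\sum_kP_{jk}\|g_{jk}\|^2\le64\min(K,d)\,\tau .
$$

*(b) If every $c_k$ is an integer, in particular if the clusters have equal sizes and $N=K$, then every model satisfies $\sum_kP_{jk}\|g_{jk}\|^2\le90K\tau$.*

*(c) Every model satisfies $\sum_kP_{jk}\nabla^2L_k(\theta_j)\succeq-2\tau I$.*

Ordinary stationarity says only that $\sum_kP_{jk}g_{jk}$ is small, which allows a model to be a compromise among conflicting clusters. Parts (a) and (b) rule out such cancellation. With $\tau=C\sqrt{\log(Nn)/n}$, both bounds are $\tilde O(K/\sqrt n)$. The exceptional models in (a) carry less than a fraction $2K/N$ of the total load.

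Suppose each cluster satisfies the Polyak–Łojasiewicz inequality $\|\nabla L_k\|^2\ge2\lambda(L_k-\min L_k)$ on $\Theta$. Then the theorem gives near-global optimality without separation. Every non-exceptional model has

$$
\sum_kP_{jk}\big(L_k(\theta_j)-\min L_k\big)\le45K\tau/\lambda .
$$

To identify the clusters, some separation is needed. We assume only that they have no common near-stationary point.

**(A4) Separation.** For all $k\ne l$ and $\theta\in\Theta$, $\max(\|\nabla L_k(\theta)\|,\|\nabla L_l(\theta)\|)\ge\Delta$.

**Theorem 4.2 (Recovery).** *Assume (A1)–(A4). Let $w=\min_km_k/M$, suppose that $\tau\le cw\Delta^2$, and put $\varepsilon=90K\tau/\Delta^2$. Suppose that either $N\ge8K/w$, or the clusters have equal sizes and $N=K$. On the event of Theorem 4.1, every $\tau$-stationary point in $\Theta^N$ has the following properties.*

*(a) Every cluster $k$ has a model $j$ with*

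$$
P_{jk}\ge1-\varepsilon,\qquad\|\nabla L_k(\theta_j)\|^2\le100K\tau,\qquad\nabla^2L_k(\theta_j)\succeq-3\varepsilon I .
$$

*(b) For all $k\neq l$, $\max_j|L_k(\theta_j)-L_l(\theta_j)|>\tau$.*

*(c) Let each client evaluate its loss vector at this point on $C\tau^{-2}\log(MN/\delta)$ fresh samples. Link two clients when their vectors are within $\tau/2$ in $\ell_\infty$. With probability at least $1-\delta$, the connected components are exactly the true clusters.*

For clusters of comparable sizes, this uses $\tilde O(K^2/\Delta^4)$ samples per client. Since $K\le1/w$, a lower bound on $w$ is enough to choose $N$. Part (a) also transfers benign landscapes from one cluster to many: if the approximate second-order stationary points of each $L_k$ are near-optimal, then every cluster receives a near-optimal model.

**Theorem 4.3 (Convergence).** *Suppose that (A1) and (A2) hold on all of $\mathbb R^d$ and that $0\le\ell\le B$. There is a $T=\mathrm{poly}(N,B',1/\tau)\log^4(d/\delta)$ with the following property. Let the initial models be arbitrary, with norms at most $R_0$, and let (A3) hold with $R=R_0+2T$. With probability at least $1-2\delta$, Algorithm 1 stops within $T$ rounds at a $\tau$-stationary point that satisfies the conclusions of Theorem 4.1.*

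The proofs rest on one inequality. Call an $N\times K$ matrix $\varphi$ a *circulation* if all its rows and columns sum to zero, and define its energy by $\mathcal E(\varphi)=\sum_{j,k}\varphi_{jk}^2/P_{jk}$. Lemma A.4 shows that, at a $\tau$-stationary point, every circulation satisfies

$$
\sum_j\Big\|\sum_k\varphi_{jk}\,g_{jk}\Big\|^2\le30\,\tau\,\mathcal E(\varphi). \tag{2}
$$

It remains to find circulations of small energy that exchange the clusters of a given model. Lemma A.5 does this for all but fewer than $2K$ models, because the leverage scores of the models sum to $K-1$. Lemma A.6 does it for every model when the $c_k$ are integers. In that case integrality forces each cut of the network to carry enough mass to reroute the model's load.

## 5 Tightness

**Theorem 5.1.** *Let $N\ge K\ge2$, $n\ge1$ and $\tau>0$ be arbitrary, and let*

$$
0<\Delta^2\le c\,\min\Big\{1,\ K\max\Big(\tau,\frac1{\sqrt{n\log N}}\Big)\Big\}.
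$$

*There are a loss on $\mathbb R^{K+1}$ and $K$ distributions, satisfying (A1), (A2) and (A4) everywhere, with the following property. Almost surely, for all sufficiently large equal cluster sizes, $F$ has a local minimum, in a fixed bounded set, at which $\|\nabla L_k(\theta_j)\|\ge\Delta$ for every model $j$ and every cluster $k$.*

So the bound $K\tau$ of Theorem 4.1 is optimal up to a constant when $K\tau\le1$ and $d>K$. For $\Delta^2\le c$, excluding bad local minima requires $n=\Omega(K^2/(\Delta^4\log N))$. A lower temperature, more models and more clients do not remove this requirement.

## 6 Conclusion

Under the assumptions above, capacity constraints make mixed models unstable for general smooth losses, with a number of samples per client that does not depend on the dimension. With separation and enough models, every local minimum is a loss vector embedding that identifies the clusters. It remains open whether an objective built from loss vectors can achieve this with exactly $K$ models when the cluster sizes are unknown.

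## Appendix A. Theoretical analysis

### A.1 Background

Write $\mathbb E_k$ for the average over the clients of cluster $k$, and put $\bar{\mathbb E}=\sum_kc_k\mathbb E_k=\frac NM\sum_i$. We drop the client index inside these averages. Thus $\bar{\mathbb E}\psi_j=1$ and $P_{jk}=c_k\mathbb E_k\psi_j$. For a probability vector $p$ on the models,

$$
\mathrm{Var}_p(s)=\min_b\sum_jp_j(s_j-b)^2=\tfrac12\sum_{j,j'}p_jp_{j'}(s_j-s_{j'})^2 .
$$

By entropic transport duality (Peyré and Cuturi, 2019), $F(\boldsymbol\theta)=\max_{a\in\mathbb R^N}\Phi(\boldsymbol\theta,a)$, where

$$
\Phi(\boldsymbol\theta,a)=\sum_ja_j-\tau\,\bar{\mathbb E}\log\sum_je^{(a_j-f(\theta_j))/\tau}.
$$

The maximizer $a$ is unique up to adding a constant, and $\psi_{ij}\propto e^{(a_j-f_i(\theta_j))/\tau}$. The Hessian of $\Phi$ in $a$ is negative definite modulo constants, so the implicit function theorem shows that $F$ is $C^3$. Its second derivative along $v=(v_1,\dots,v_N)$ is the maximum, over $\alpha$, of the second derivative of $\Phi$ along $(v,\alpha)$. This gives

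$$
\nabla_jF=\bar{\mathbb E}\,\psi_j\nabla f(\theta_j), \tag{3}
$$

$$
v^\top\nabla^2F\,v=\bar{\mathbb E}\sum_j\psi_j\,v_j^\top\nabla^2f(\theta_j)v_j-\frac1\tau\min_{\alpha\in\mathbb R^N}\bar{\mathbb E}\,\mathrm{Var}_\psi\big(\langle v_j,\nabla f(\theta_j)\rangle-\alpha_j\big). \tag{4}
$$

By (A1), $\|\nabla L_k\|\le1$ and $\|\nabla^2L_k\|\le1$ on $\Theta$. Throughout, $\eta=(\tau/2N)^4$.

### A.2 Results

The first lemma lets us keep the vector $\alpha$ bounded.

**Lemma A.1.** *For every $\alpha\in\mathbb R^N$ and $r\ge0$ there is an $\alpha'$ with $\max\alpha'-\min\alpha'\le2r(N-1)$ such that $\mathrm{Var}_p(s-\alpha')\le\mathrm{Var}_p(s-\alpha)$ for all $p$ and all $s\in[-r,r]^N$.*

*Proof.* Sort the entries of $\alpha$, and shrink every consecutive gap larger than $2r$ to $2r$. If a difference $\alpha_j-\alpha_{j'}\ge0$ changes, then it decreases and remains at least $2r\ge|s_j-s_{j'}|$. So no term $(s_j-s_{j'}-\alpha_j+\alpha_{j'})^2$ increases. ∎

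We next collect everything that the landscape analysis needs from the data.

**Lemma A.2.** *Under (A1)–(A3), with probability at least $1-\delta$, all training samples have $b(z)\le B'$, and the following hold for all $k$, all $\theta\in\Theta$ and all unit vectors $u$:*

- *(R1) At most a fraction $\eta/N$ of cluster $k$ has $|f_i(\theta)-L_k(\theta)|>\tau/8$.*
- *(R2) $\mathbb E_k\langle u,\nabla f(\theta)-\nabla L_k(\theta)\rangle^2\le\tau^2/8$.*
- *(R3) $\mathbb E_k\big(u^\top(\nabla^2f(\theta)-\nabla^2L_k(\theta))u\big)^2\le\tau^2/8$.*

*Proof.* Let $G_i$ be the event that all samples of client $i$ have $b(z)\le B'$. By (A2) and Markov's inequality, all the $G_i$ hold with probability at least $1-\delta/2$.

Fix $k$, $\theta$ and $u$. Multiply each of the following by $\mathbf 1_{G_i}$: the indicator of $|f_i(\theta)-L_k(\theta)|>\tau/16$, and the two squares in (R2) and (R3). Each resulting variable is i.i.d. across the clients of cluster $k$. By Bernstein's inequality and (A1), the first has mean at most $2e^{-cn\tau^2}\le\eta/2N$. The other two lie in $[0,4B'^2]$ and have means at most $1/n\le\tau^2/32$.

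Take a net of pairs $(\theta,u)$ with mesh $c\tau^2/B'^2$ and size at most $(CRB'^2/\tau^2)^{2d}$. Apply Hoeffding's inequality at each net point and in each cluster. By (A3), with probability at least $1-\delta/2$, the three empirical averages exceed their means by at most $\eta/2N$, $\tau^2/32$ and $\tau^2/32$, respectively.

On $\bigcap_iG_i$, the function $f_i-L_k$ is $2B'$-Lipschitz, and the two squares are $O(B'^2)$-Lipschitz in $(\theta,u)$. Moving to the nearest net point changes the former by at most $\tau/16$ and the latter by at most $\tau^2/32$. This proves (R1)–(R3). ∎

Work on this event, and fix $\boldsymbol\theta\in\Theta^N$. Call a client of cluster $k$ *typical* if $|f_i(\theta_j)-L_k(\theta_j)|\le\tau/8$ for all $j$. By (R1), at most a fraction $\eta$ of each cluster is atypical. Define a probability vector $p_k=(p_{jk})_j$ by

$$
p_{jk}\propto e^{(a_j-L_k(\theta_j))/\tau}.
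$$

Every typical client of cluster $k$ satisfies

$$
e^{-1/4}p_{jk}\le\psi_{ij}\le e^{1/4}p_{jk}. \tag{5}
$$

Since $(1-\eta)e^{-1/4}\ge\frac12$, averaging over the cluster gives

$$
\tfrac12c_kp_{jk}\le P_{jk}\le c_k(2p_{jk}+\eta). \tag{6}
$$

**Lemma A.3.** *Let $X_i$ be real numbers with $\mathbb E_kX^2\le\tau^2/8$ for all $k$. For every $j$,*

$$
\bar{\mathbb E}\,[\mathbf 1_{\rm typ}\psi_jX^2]\le\tau^2/2\qquad\text{and}\qquad\bar{\mathbb E}\,[\psi_j|X|]\le\tau .
$$

*Proof.* By (5) and (6), the first quantity is at most $\sum_k2c_kp_{jk}\tau^2/8\le\sum_k4P_{jk}\tau^2/8=\tau^2/2$. By Cauchy–Schwarz and $\bar{\mathbb E}\psi_j=1$, typical clients contribute at most $\tau/\sqrt2$ to the second quantity. Atypical clients contribute at most $N\sqrt{\eta\tau^2/8}\le\tau/4$. ∎

We can now translate second-order stationarity into a statement about the network $P$. Put $\bar g_j=\sum_kP_{jk}g_{jk}$.

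**Lemma A.4.** *If $\boldsymbol\theta$ is $\tau$-stationary, then $\|\bar g_j\|\le2\tau$ for all $j$, Theorem 4.1(c) holds, and every circulation satisfies (2).*

*Proof.* Lemma A.3 with (R2) gives $\|\nabla_jF-\bar g_j\|\le\tau$, which proves the first claim. With (R3), it gives

$$
\Big|\bar{\mathbb E}\,\psi_j\,u^\top\nabla^2f(\theta_j)u-\sum_kP_{jk}\,u^\top\nabla^2L_k(\theta_j)u\Big|\le\tau \tag{7}
$$

for unit $u$. Take $v$ supported on model $j$ in (4), and drop the nonpositive last term. Together with (7), this proves Theorem 4.1(c).

Now let $v$ be arbitrary. By (7), the first term of (4) is at most $2\|v\|^2$. Since $\nabla^2F\succeq-\tau I$, there is an $\alpha$ with

$$
\bar{\mathbb E}\,\mathrm{Var}_\psi\big(\langle v_j,\nabla f(\theta_j)\rangle-\alpha_j\big)\le3\tau\|v\|^2 .
$$

Put $s_{jk}=\langle v_j,g_{jk}\rangle$ and $s_k=(s_{jk})_j$. For a client of cluster $k$, put $\xi_j=\langle v_j,\nabla f(\theta_j)-g_{jk}\rangle$. Then

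$$
\mathrm{Var}_\psi(s_k-\alpha)\le2\,\mathrm{Var}_\psi(s_k+\xi-\alpha)+2\sum_j\psi_j\xi_j^2 .
$$

Apply $\bar{\mathbb E}\,\mathbf 1_{\rm typ}$ to both sides. By Lemma A.3, the right side is at most $(6\tau+\tau^2)\|v\|^2\le7\tau\|v\|^2$. By (5), the left side is at least $\frac12\sum_kc_k\mathrm{Var}_{p_k}(s_k-\alpha)$. Therefore

$$
\sum_kc_k\mathrm{Var}_{p_k}(s_k-\alpha)\le14\tau\|v\|^2 .
$$

Since $|s_{jk}|\le\|v\|$, Lemma A.1 lets us assume that the entries of each $s_k-\alpha$ lie in an interval of length $2N\|v\|$. Let $b_k$ be their mean under $p_k$. The upper bound in (6) gives

$$
\sum_{j,k}P_{jk}(s_{jk}-\alpha_j-b_k)^2\le(28\tau+4N^4\eta)\|v\|^2\le30\tau\|v\|^2 .
$$

Given a circulation $\varphi$, choose $v_j=\sum_k\varphi_{jk}g_{jk}$. Its zero row and column sums, followed by Cauchy–Schwarz, give

$$
\|v\|^2=\sum_{j,k}\varphi_{jk}(s_{jk}-\alpha_j-b_k)\le\sqrt{30\tau\,\mathcal E(\varphi)}\;\|v\| .
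$$

This is (2). ∎

The next two lemmas concern only the matrix $P$. Let $P_j\in\mathbb R^K$ be its $j$-th row, and let $\Lambda_j=\mathrm{diag}(P_j)-P_jP_j^\top$. Each $\Lambda_j$ is positive semidefinite, and its kernel consists of the constant vectors.

**Lemma A.5.** *All but fewer than $2K$ indices $j$ have the following property. For every $x\in\mathbb R^K$ there is a circulation whose $j$-th row is $\Lambda_jx$ and whose energy is at most $2x^\top\Lambda_jx$.*

*Proof.* Let $\Lambda=\sum_j\Lambda_j$, with pseudoinverse $\Lambda^+$. The nonnegative numbers $t_j=\mathrm{tr}(\Lambda_j\Lambda^+)$ sum to $K-1$, so fewer than $2K$ of them exceed $\frac12$. If $t_j\le\frac12$, then $\Lambda_j\preceq\frac12\Lambda$. Hence $\Lambda_j\preceq\Lambda_{-j}$, where $\Lambda_{-j}=\Lambda-\Lambda_j$.

Solve $\Lambda_{-j}y=\Lambda_jx$, which is possible because $\Lambda_jx$ is orthogonal to the constants. Let row $j$ of $\varphi$ be $\Lambda_jx$, and let every other row $j'$ be $-\Lambda_{j'}y$. This is a circulation. Since $(\Lambda_{j'}y)_k=P_{j'k}(y_k-\langle P_{j'},y\rangle)$, its energy is $x^\top\Lambda_jx+y^\top\Lambda_{-j}y$. Finally,

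$$
y^\top\Lambda_{-j}y=y^\top\Lambda_jx\le(y^\top\Lambda_jy)^{1/2}(x^\top\Lambda_jx)^{1/2}\le(y^\top\Lambda_{-j}y)^{1/2}(x^\top\Lambda_jx)^{1/2},
$$

so $y^\top\Lambda_{-j}y\le x^\top\Lambda_jx$. ∎

**Lemma A.6.** *Suppose that all $c_k$ are integers. Fix any $j$ and write $q=P_j$. There are circulations $\varphi^1,\dots,\varphi^K$ such that the $j$-th row of $\varphi^k$ is $e_k-q$, and $\sum_kq_k\mathcal E(\varphi^k)\le3(K-1)$.*

*Proof.* Row $j$ contributes $\sum_l(1-q_l)=K-1$ to the weighted sum of energies. We must choose the other rows, with zero row sums and with column sums $q-e_k$.

Delete row $j$ from $P$. The result lies in the polytope of nonnegative $(N-1)\times K$ matrices with row sums $1$ and column sums $c_l-q_l$. It is therefore a convex combination of vertices of this polytope. The support of a vertex $V$ is a forest in the bipartite graph of models and clusters, since a cycle in the support would allow a perturbation in both directions.

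Consider a component of this forest, with $r$ models and cluster set $A$. The set $A$ is nonempty, because every row sums to $1$. Counting mass gives $r=\sum_{l\in A}c_l-q(A)$, so $q(A)$ is an integer. All $q_l$ are positive and they sum to $1$, so $A$ contains every cluster. Thus the forest is a spanning tree.

For each $k$ there is consequently a unique matrix $\chi^k$ supported on this tree, with zero row sums and column sums $q-e_k$. Remove an edge $e$ of the tree. Suppose that the side containing the cluster endpoint of $e$ has $r$ models and cluster set $A$. Summing the constraints over that side gives

$$
\chi^k_e=q(A)-\mathbf 1[k\in A],\qquad V_e=\sum_{l\in A}c_l-r-q(A).
$$

If the model endpoint of $e$ is a leaf, then $q(A)=1$ and $\chi^k_e=0$. Otherwise $0<q(A)<1$. Since $V_e$ is positive and $V_e+q(A)$ is an integer, we have $V_e\ge1-q(A)$. Hence

$$
\sum_kq_k\frac{(\chi^k_e)^2}{V_e}=\frac{q(A)(1-q(A))}{V_e}\le1 .
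$$

The tree has $N+K-2$ edges, so the sum of $\deg-1$ over its $N-1$ models is $K-1$. At most $2(K-1)$ edges therefore meet a model that is not a leaf. This gives $\sum_kq_k\sum_e(\chi^k_e)^2/V_e\le2(K-1)$.

Average the matrices $\chi^k$ over the vertices, using the coefficients of the convex combination. The function $x^2/y$, with $0/0=0$, is jointly convex, so the same bound holds with $P$ in place of $V$. These averages supply the remaining rows of $\varphi^k$. ∎

**Proof of Theorem 4.1.** Part (c) is in Lemma A.4.

For (a), take $j$ as in Lemma A.5 and a unit vector $u$. Put $x_k=\langle u,g_{jk}\rangle$ and $W=x^\top\Lambda_jx$. The circulation of that lemma has $\langle u,\sum_k\varphi_{jk}g_{jk}\rangle=W$. So (2) gives $W^2\le60\tau W$, and

$$
\sum_kP_{jk}\langle u,g_{jk}\rangle^2=W+\langle u,\bar g_j\rangle^2\le60\tau+4\tau^2\le64\tau .
$$

The trace bound follows because the matrix has rank at most $\min(K,d)$.

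For (b), apply (2) to the circulations of Lemma A.6. This gives $\|g_{jk}-\bar g_j\|^2\le30\tau\,\mathcal E(\varphi^k)$. Averaging over $k$,

$$
\sum_kP_{jk}\|g_{jk}\|^2\le90(K-1)\tau+4\tau^2\le90K\tau .\qquad∎
$$

**Proof of Theorem 4.2.** Take $c=10^{-5}$. Since $Kw\le1$, we have $\varepsilon<10^{-3}$. Also $\Delta\le1$, so $\tau\le\varepsilon/180$. Call a model *good* if it satisfies Theorem 4.1(a) in the case $N\ge8K/w$, or Theorem 4.1(b) in the case of equal clusters with $N=K$.

(a) At a good model $j$, the clusters with $\|g_{jk}\|\ge\Delta$ have total share at most $\varepsilon$. By (A4), exactly one cluster $\kappa(j)$ has gradient norm below $\Delta$. Hence

$$
P_{j\kappa(j)}\ge1-\varepsilon,\qquad\|g_{j\kappa(j)}\|^2\le\frac{90K\tau}{1-\varepsilon}\le100K\tau .
$$

Theorem 4.1(c) and $\|\nabla^2L_k\|\le1$ give

$$
\nabla^2L_{\kappa(j)}(\theta_j)\succeq-\frac{2\tau+\varepsilon}{1-\varepsilon}I\succeq-3\varepsilon I .
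$$

It remains to show that every cluster is some $\kappa(j)$. For equal clusters with $N=K$, all models are good and the columns of $P$ sum to $1$. So $\kappa$ is injective, and hence bijective.

In the other case, suppose that cluster $k$ is missed. Then $\|g_{jk}\|\ge\Delta$ at every good model. Testing the matrix inequality of Theorem 4.1(a) in the direction of $g_{jk}$ gives $P_{jk}\le64\tau/\Delta^2\le w/4$. We obtain the contradiction

$$
Nw\le c_k=\sum_jP_{jk}\le2K+Nw/4\le Nw/2 .
$$

(b) Order the pair so that $c_k\le c_l$, and take a good model $j$ with $\kappa(j)=k$. Then $P_{jk}\ge\frac12$ and $P_{jl}\le\varepsilon$. By (6) and $c_k\eta\le\frac14$,

$$
p_{jk}\ge\frac1{8c_k},\qquad p_{jl}\le\frac{2\varepsilon}{c_l}\le16\varepsilon\,p_{jk}.
$$

If the two population loss vectors were within $\tau$ in $\ell_\infty$, the definition of $p$ would give $p_{jl}\ge e^{-2}p_{jk}$. This is impossible, since $16\varepsilon<e^{-2}$.

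(c) The models are independent of the fresh samples. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ all $MN$ fresh losses are within $\tau/8$ of their means. Clients of the same cluster are then within $\tau/4$ of each other. By (b), clients of different clusters are more than $3\tau/4$ apart. ∎

**Proof of Theorem 4.3.** We use Theorem 3 of Jin et al. (2017), which states the following. Let a function on $\mathbb R^D$ have a $\beta$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. Let its initial value exceed its infimum by at most $A$, and let $\epsilon\le\beta^2/\rho$. With probability $1-\delta$, perturbed gradient descent stops after

$$
O\Big(\frac{\beta A}{\epsilon^2}\log^4\frac{D\beta A}{\epsilon^2\delta}\Big)
$$

iterations, and returns a point with gradient norm at most $\epsilon$ and Hessian at least $-\sqrt{\rho\epsilon}\,I$. Its step size is at most $1/\beta$, and its perturbations have norm at most $\epsilon/\beta$.

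Work on the event of Lemma A.2, with $b(z)$ now defined over all of $\mathbb R^d$. The first three derivatives of every $f_i$ are then bounded by $B'$. By (4) and $\bar{\mathbb E}\psi_j=1$, we may take $\beta=2B'^2/\tau$.

To bound the third derivative, fix a unit vector $v$ and let $\alpha$ be the derivative of the maximizer $a$ along $v$. This $\alpha$ is the minimizer in (4), which is unique up to constants. By Lemma A.1, for each client the numbers $\langle v_j,\nabla f(\theta_j)\rangle-\alpha_j$ lie in an interval of length $2NB'$.

Since $\nabla_a\Phi$ vanishes along the path of maximizers, the third derivative of $F$ along $v$ equals that of $\Phi$ along $(v,\alpha)$. Put $h_j(t)=a_j+t\alpha_j-f(\theta_j+tv_j)$. Each client contributes

$$
-\sum_j\psi_jh_j'''-\frac3\tau\mathrm{Cov}_\psi(h',h'')-\frac1{\tau^2}\sum_j\psi_j\Big(h_j'-\sum_{j'}\psi_{j'}h'_{j'}\Big)^3 ,
$$

which is $O(N^3B'^3/\tau^2)$ in absolute value. The total mass of $\bar{\mathbb E}$ is $N$, so we may take $\rho=CN^4B'^3/\tau^2$.

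Since $0\le\ell\le B$, we have $-N\tau\log N\le F\le NB-N\tau\log N$, so we may take $A=NB$. Choose $\epsilon=\tau^2/\rho$. The output is then $\tau$-stationary, and the iteration bound defines $T$. Each model moves by at most $2$ per round, so the output lies in $\Theta^N$ and Theorem 4.1 applies. ∎

**Proof of Theorem 5.1.** Write $\theta=(x,y)\in\mathbb R^K\times\mathbb R$. Let $h$ be a smooth radial function that equals $\|x\|^2/2$ on the unit ball and has its first three derivatives bounded by absolute constants. Let $\omega$ be a fixed smooth bump supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$.

A sample from cluster $k$ is $z=(e_k,\zeta)$, with $\zeta\sim\mathcal N(0,I_N)$. For a parameter $D\in(0,1]$, define

$$
\ell(\theta;z)=h(x)-D\langle e_k,x\rangle+\sin^2(\pi y)+\sum_{j=1}^N\zeta_j\,\omega(y-j).
$$

At most one bump is active at any $y$. So (A1) holds everywhere after dividing the loss by an absolute constant $\sigma_0\ge1$, and (A2) holds with some finite $B$. The population gradients of two clusters always differ by a vector of norm $\sqrt2D$. We analyze the undivided loss first.

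Let $F_\infty$ be the objective in which $\mathbb E_k$ is replaced by the expectation over a client's samples, and $c_k=N/K$. Consider the point $\boldsymbol\theta^*$ with $\theta_j^*=(x^*,j)$, where $x^*=\frac DK\mathbf 1$.

At this point a client's loss vector is a constant plus $Z/\sqrt n$, with $Z\sim\mathcal N(0,I_N)$, whatever its cluster. By symmetry $a=0$ is optimal, $\psi_j\propto e^{-Z_j/(\tau\sqrt n)}$, and $P_{jk}=1/K$. Each client's gradient at each model is $(x^*-De_k,0)$. So $\nabla F_\infty(\boldsymbol\theta^*)=0$ by (3).

Put $\gamma=\mathbb E[\psi_1(1-\psi_1)]/\tau$. Clearly $N\gamma\le1/\tau$. Gaussian integration by parts and symmetry also give

$$
N\gamma=-\sqrt n\;\mathbb E\sum_jZ_j\psi_j\le\sqrt n\;\mathbb E\max_j(-Z_j)\le\sqrt{2n\log N}.
$$

The first term of (4) is at least $\|v\|^2$. In the second term choose $\alpha_j=\langle v_j,(x^*,0)\rangle$, and use $\mathrm{Var}_\psi(s)\le2\sum_j\psi_j(1-\psi_j)s_j^2$. This yields

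$$
v^\top\nabla^2F_\infty(\boldsymbol\theta^*)\,v\ge\Big(1-\frac{2D^2N\gamma}{K}\Big)\|v\|^2 .
$$

Hence $\boldsymbol\theta^*$ is a strict local minimum whenever $D^2\le\frac K4\max(\tau,(2n\log N)^{-1/2})$. For all $j$ and $k$,

$$
\|\nabla L_k(\theta_j^*)\|^2=D^2(1-1/K)\ge D^2/2 .
$$

We now pass to finitely many clients. On a small closed ball $U$ around $\boldsymbol\theta^*$, the functions $\Phi$ are Lipschitz in $(\boldsymbol\theta,a)$ with a deterministic constant. By the strong law of large numbers, they converge almost surely to their population version, uniformly on compact sets. They are concave in $a$, and the population maximizer is unique modulo constants and continuous in $\boldsymbol\theta$. Therefore $F\to F_\infty$ uniformly on $U$.

Choose $U$ so small that $F_\infty>F_\infty(\boldsymbol\theta^*)$ on its boundary and that $\|\nabla L_k(\theta_j)\|\ge D/2$ throughout. For all large cluster sizes, $F$ then has a local minimum in the interior of $U$.

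Finally, take $D=2\sigma_0\Delta$ and divide the loss by $\sigma_0$. Temperature $\tau$ for the divided loss corresponds to temperature $\sigma_0\tau\ge\tau$ for the undivided one. The hypothesis on $\Delta$ therefore gives both $D\le1$ and the required bound on $D^2$, and (A4) holds. ∎

### A.3 Comparison with IFCA

The capacity constraint is essential. Take three equal, noiseless clusters on the line, with $L_k(\theta)=\frac12(\theta-\mu_k)^2$ and $\mu=(-1,1,4)$. Near $\boldsymbol\theta=(0,4,4)$, IFCA's objective $\sum_k\min_jL_k(\theta_j)$ equals

$$
1+\theta_1^2+\tfrac12\min_{j=2,3}(\theta_j-4)^2 .
$$

So this point is a local minimum, although the first model is a compromise between two clusters. This is the familiar configuration behind the examples of Jin et al. (2016). Under (1), the second and third models must also take clients from the first two clusters, and the point is no longer stationary.

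## Appendix B. Discussion

**Communication and computation costs.** In each round a client downloads $N$ models, and uploads $N$ losses and $N$ weighted gradients. The server solves a concave problem in $N$ variables, and Theorem 4.3 assumes that it does so exactly. After the partition has been recovered, each cluster can train a single model by federated averaging.

**Scope.** The polynomial bounds on the numbers of clients and rounds are large, and we have not optimized them. For a general non-convex loss, our conclusions concern stationarity for each cluster's own loss, which need not imply global optimality. The lower bound applies to the objective (1), not to every algorithm. Finally, the deterministic part of the proof uses the data only through (R1)–(R3) and the bounds on $\nabla L_k$ and $\nabla^2L_k$. It therefore also covers clients whose distributions differ within a cluster, provided those inequalities hold.
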